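# On the Convergence of the BCM Rule without Timescale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bienenstock–Cooper–Munro (BCM) rule of synaptic plasticity couples a weight vector to a sliding threshold. Its global convergence theory assumes that the threshold adapts infinitely fast, and a slow threshold is known to cause oscillation and chaos. We prove global convergence at an explicit finite speed. Let $\tau$ be the ratio of the threshold's time constant to that of the weights. For every input distribution on the unit ball and every $\tau<2/3$, the mean dynamics converge to an equilibrium from **every initial state**. The constant does not depend on the dimension or on the distribution, and no constant larger than $1$ is possible. For any number of linearly independent, nonnegatively correlated stimuli, almost every initially responsive neuron becomes **maximally selective**. For the sampled rule with step sizes of order $k^{-2/3}$, we obtain a last-iterate rate of $O(k^{-1/3})$ with high probability and without projection. The proofs treat the weights as an actor and the threshold as a critic, and adapt a Lyapunov method developed for single-timescale actor-critic algorithms.

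## 1 Introduction

The BCM rule [3] is a standard model of how cortical neurons become selective to stimuli [8]. It has two components. Active synapses are strengthened when the neuron's response exceeds a threshold, and weakened otherwise. The threshold follows a running average of the squared response [9, 10]. The first mechanism is unstable by itself, and the second is meant to stabilize it.

The classical analysis replaces the running average by the exact expectation under the current weights. The rule then becomes gradient ascent on a quartic objective [10]. A running average, however, lags behind the weights. The lag can destabilize the selective states and produce limit cycles and chaos [18, 19].

This leaves a basic question. *Is there a finite threshold speed at which the rule converges from every initial state, and does selectivity still emerge at that speed?* To our knowledge, the existing results at finite speed concern local stability or rely on simulation.

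Our starting point is the analysis of single-timescale actor-critic by Kumar, Agrawal, Ramponi, Levy and Mannor [11]. There, neither the actor error nor the critic error is monotone, but the actor error plus the squared critic error is a Lyapunov function at a fixed ratio of step sizes. Gradient domination turns its decrease into a scalar recursion, which is solved by comparison with an ODE.

BCM has the same structure: the threshold is a critic whose error biases the gradient seen by the weights. The new difficulty is that the coupling is unbounded, so the argument of [11] alone gives a ratio that depends on the initial state. We add a term that cancels the coupling exactly, and we control what remains through the *relative* error of the critic.

**Contributions.**

1. **Global convergence at a universal ratio.** Every trajectory converges when $\tau\sigma^2<2/3$, where $\sigma$ is a third-moment constant bounded by the largest input norm (Theorem 3.2). The constant is optimal within a factor $3/2$ (Proposition 3.5).
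2. **Selectivity for any number of stimuli.** At the same ratio, the neuron generically ends up responding to exactly one stimulus, however rare or nearly parallel the stimuli are (Theorem 3.3).
3. **A last-iterate rate for the sampled rule.** The rule with one sample per step converges at rate $O(k^{-1/3})$, with no nondegeneracy assumption on the objective (Theorem 3.4).

### 1.1 Related works

**BCM with an instantaneous threshold.** The original paper [3] studied selectivity with a threshold computed from the mean response. Intrator and Cooper [10] introduced the mean-square threshold used here, together with its objective function. For linearly independent stimuli, the stable equilibria are the maximally selective ones [6, 10]. In our notation, these works take $\tau=0$.

**BCM with a threshold of finite speed.** Zenke, Hennequin and Gerstner [19] derived a critical time constant for local stability in a mean-field model. The closest work is that of Udeigwe, Munro and Ermentrout [18], who study the same equations as we do. For two stimuli, they determine when the selective equilibria lose linear stability, and they find oscillations and chaos numerically beyond that point.

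**Descent-ascent dynamics.** Mean BCM is gradient descent-ascent on a nonconvex, strongly concave function. General guarantees for such problems assume globally Lipschitz gradients [12], which BCM does not have. Adding a kinetic term to a saddle potential goes back to Brayton and Moser [5], and Seung [15] analyzes descent-ascent as a mechanical system with friction. Our function $V$ is of this type. The new step is to show that its friction matrix, which is indefinite in general, becomes positive definite along every trajectory.

**Other plasticity rules.** Lipshutz and Lipshutz [13] recently proved global stability of a Hebbian/anti-Hebbian principal subspace network at equal learning rates. Their proof uses an invariant manifold specific to that network.

**Stochastic approximation.** For the sampled rule, we combine the recursion of [11] with the standard ODE method [2, 4]. Łojasiewicz inequalities have been used before to obtain pathwise rates, for example in [17].

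| Work | Ratio $\tau$ | Inputs | Guarantee |
|---|---|---|---|
| [6, 10] | $0$ | general; linearly independent for selectivity | gradient structure, stable equilibria |
| [19] | positive | mean-field model | local stability |
| [18] | positive | two stimuli | local stability |
| **This paper** | $\tau\sigma^2<2/3$ | any law with third moments | **convergence from every initial state** |

*Table 1: Stability and convergence results for BCM.*

## 2 Preliminaries

A linear neuron with weights $w\in\mathbb R^n$ receives a random input $x$ with $E|x|^3<\infty$ and responds with $y=w\cdot x$. Define
$$C=E[xx^\top],\qquad q(w)=E[y^2]=w^\top Cw,\qquad m(w)=E[xy^2].$$
The mean BCM dynamics are
$$\dot w=E[x\,y\,(y-\theta)]=m(w)-\theta Cw,\qquad \tau\dot\theta=q(w)-\theta. \tag{1}$$

An *initial state* is any pair $(w,\theta)$ with $\theta\ge0$. The dynamics preserve this inequality. The component of $w$ in $\ker C$ is constant and has no effect on $y$, so we work in the span of the inputs and assume $C\succ0$.

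The objective of [10] is
$$J(w)=\tfrac13E[y^3]-\tfrac14q(w)^2,\qquad \nabla J(w)=m(w)-q(w)Cw.$$
It is a polynomial that tends to $-\infty$ as $|w|\to\infty$. Let $J^*$ be its maximum. The equilibria of (1) are the pairs $(w,q(w))$ with $\nabla J(w)=0$.

The inputs enter our condition only through
$$\sigma=\sup_{w\ne0}\frac{|m(w)|}{q(w)},\qquad \kappa=\tau\sigma^2 .$$
If $|x|\le b$ almost surely, then $\sigma\le b$. In high dimension, $\sigma$ can be much smaller. For example, if $C=I$, then Cauchy–Schwarz gives $\sigma^2\le\max_{|u|=1}E(u\cdot x)^4$.

We use two classical results. The first plays the role of gradient domination.

**Lemma 2.1 (Łojasiewicz inequality [1, 14]).** *Let $U$ be real analytic near $Z^*$. There are $\alpha\in(0,1)$ and $K<\infty$ such that $|U(Z)-U(Z^*)|^\alpha\le K|\nabla U(Z)|$ in a neighborhood of $Z^*$.*

**Lemma 2.2 (Center-stable manifold [16, Theorem III.7]).** *Let $Z^*$ be a fixed point of a smooth local diffeomorphism whose derivative at $Z^*$ has an eigenvalue of modulus greater than one. There is an open neighborhood $O$ of $Z^*$ such that the points whose forward orbits stay in $O$ lie in a $C^1$ submanifold of positive codimension.*

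## 3 Main

We study (1) and the sampled rule that it averages.

> **Algorithm 1: Single-timescale BCM**
>
> **Input:** an initial state $(w_{k_0},\theta_{k_0})$, a ratio $\tau$, and step sizes $\eta_k$.
>
> For $k=k_0,k_0+1,\dots$:
>
> 1. Draw an independent input $x_k$ and set $y_k=w_k\cdot x_k$.
> 2. Weight update: $w_{k+1}=w_k+\eta_k\,x_ky_k(y_k-\theta_k)$.
> 3. Threshold update: $\theta_{k+1}=\theta_k+(\eta_k/\tau)(y_k^2-\theta_k)$.

**Assumption 3.1 (Threshold speed).** $\kappa=\tau\sigma^2<2/3$.

For inputs in the unit ball, it suffices that the threshold's learning rate exceed $3/2$ times that of the weights.

**Theorem 3.2 (Main result).** *Under Assumption 3.1, the following hold.*

*(a) From every initial state, the solution of (1) exists for all $t\ge0$ and converges to an equilibrium $(w_\infty,q(w_\infty))$.*

*(b) For Lebesgue-almost every initial state, $\nabla^2J(w_\infty)\preceq0$.*

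*(c) Suppose that $x\cdot x'\ge0$ for all $x,x'$ in the support of the input, and that $w(0)\cdot x>0$ with positive probability. Then $w_\infty\ne0$.*

The condition on the inputs in (c) holds whenever their coordinates are nonnegative, as firing rates are. In the classical environment of finitely many stimuli, the limit can be identified.

**Theorem 3.3 (Selectivity).** *Let $x=d_i$ with probability $p_i>0$, where $d_1,\dots,d_N$ are linearly independent and $d_i\cdot d_j\ge0$. Suppose that $\tau\max_i|d_i|^2<2/3$. For almost every initial state with $\max_iw(0)\cdot d_i>0$, there is an index $i$ such that*
$$w(t)\cdot d_i\to\frac1{p_i},\qquad w(t)\cdot d_j\to0\quad(j\ne i),\qquad\theta(t)\to\frac1{p_i}.$$
*The convergence is exponentially fast.*

The same ratio suffices for the sampled rule.

**Theorem 3.4 (Sampled rule).** *Let Assumption 3.1 hold, let the inputs be bounded, and fix an initial state. Run Algorithm 1 with $\eta_k=k^{-2/3}$. For every sufficiently large $k_0$, the following hold with probability at least $1-1/k_0$.*

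*(a) The iterates are bounded, and there is a critical value $J_\infty$ of $J$ such that*
$$|J(w_k)-J_\infty|+|\nabla J(w_k)|^2+(q(w_k)-\theta_k)^2=O(k^{-1/3}).$$

*(b) Suppose that the solution of (1) from the same initial state converges to $(w^*,\theta^*)$ with $\nabla^2J(w^*)\prec0$, as it does in Theorem 3.3. Then*
$$|w_k-w^*|^2+|\theta_k-\theta^*|^2=O(k^{-2/3}\log k).$$

The required size of $k_0$ depends on $\tau$, the input law and the initial state. The value $J_\infty$ and the implied constants may depend on the sample path.

Some restriction on $\kappa$ is necessary. The next example rests on the linear instability studied in [18, 19].

**Proposition 3.5 (The constant cannot exceed one).** *Let $n=1$ and $x\equiv1$, so that $\kappa=\tau$. If $\kappa>1$, no nonconstant solution with $w(0)>0$ converges. If $\kappa\ge4$, every solution with $w(0)>2\theta(0)$ blows up in finite time.*

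The analysis follows the three stages of [11].

1. **Actor and critic recursions.** We compute the evolution of $J^*-J$ and of the threshold error. The same indefinite cross term appears in both.
2. **A Lyapunov term.** We add the squared length of the biased gradient, which cancels that cross term. The sum decreases wherever $\theta\ge\frac23q$.
3. **ODE tracking.** One scalar comparison shows that every trajectory enters this region. A second solves the Lyapunov recursion of the sampled rule.

## 4 Convergence Analysis

Table 2 collects the notation. Proofs are in the appendices.

| Symbol | Definition | Meaning |
|---|---|---|
| $Z$ | $(w,\theta)$ | state |
| $a$ | $J^*-J(w)$ | actor error |
| $z$ | $q(w)-\theta$ | critic error |
| $g$ | $m(w)-\theta Cw=\nabla J+zCw$ | gradient, as biased by the critic |
| $F$, $\varphi_t$ | $F=(g,z/\tau)$ | vector field and flow of (1) |
| $H$ | $\theta C-2E[y\,xx^\top]$ | minus the Jacobian of $g$ in $w$ |
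| $\Gamma$ | $I+\tau H$ | friction matrix |
| $\Omega$ | $\{\theta\ge\frac23q(w)\}$ | region where the critic is accurate enough |
| $c_0$ | $\frac12(1-\frac32\kappa)$ | positive under Assumption 3.1 |

*Table 2: Notation.*

**Lemma 4.1 (Actor recursion).** *Along (1),*
$$\dot a=-|g|^2+z\,Cw\cdot g,\qquad \frac{d}{dt}\,\frac\tau2|g|^2=-\tau g^\top Hg-z\,Cw\cdot g. \tag{2}$$

In the first identity, $-|g|^2$ is the progress of gradient ascent. The cross term $z\,Cw\cdot g$ is the bias caused by the lagging threshold.

**Lemma 4.2 (Critic recursion).** *Along (1),*
$$\frac d{dt}z^2=-\frac2\tau z^2+4z\,Cw\cdot g. \tag{3}$$
*If $w\neq0$, the ratio $\rho=\theta/q(w)$ satisfies*
$$\tau\dot\rho\ge1-\frac\kappa2-\rho. \tag{4}$$

In (3), the cross term accounts for the motion of the critic's target. Absorbing it into the derivative of $a+\varepsilon z^2$ by Young's inequality requires $\tau|Cw|^2$ to be small, which fails for large weights. Inequality (4) does not involve the size of the weights, so it can be solved first.

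**Lemma 4.3 (ODE tracking for the critic).** *Under Assumption 3.1, every solution exists for all $t\ge0$ and lies in $\Omega$ for all*
$$t\ge t_1:=\tau\log\frac{6-3\kappa}{2-3\kappa}.$$

The time $t_1$ is the same for all initial states. Adding the two identities in (2) now gives a Lyapunov function.

**Lemma 4.4 (Lyapunov term).** *Let Assumption 3.1 hold, and set $V=a+\frac\tau2|g|^2$.*

*(i) We have $\dot V=-g^\top\Gamma g$ everywhere, and $\Gamma\succeq2c_0I$ on $\Omega$.*

*(ii) Every solution is bounded.*

*(iii) Let $B$ be compact and set $U=V+\varepsilon z^2$. For every sufficiently small $\varepsilon>0$, there are $c_1,c_2>0$ such that*
$$|\nabla U|\le c_2|F|\ \text{ on }B,\qquad \nabla U\cdot F\le-c_1|F|^2\ \text{ on }B\cap\{\Gamma\succeq c_0I\}. \tag{5}$$

Only the auxiliary weight $\varepsilon$ and the constants $c_1,c_2$ depend on $B$. The admissible ratio $\tau$ does not.

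For Algorithm 1 with $\eta_k=k^{-2/3}$, write
$$F_k=F(Z_k),\qquad U_k=U(Z_k),\qquad s(k,l)=\sum_{j=k}^{l-1}\eta_j,\qquad \delta_k=\sqrt{\eta_k\log k}.$$

**Lemma 4.5 (Sampled Lyapunov recursion).** *In the setting of Theorem 3.4, fix $T\ge t_1$ and let $k_1=\min\{l:s(k_0,l)\ge T\}$. There are a compact set $B$, a function $U$ as in Lemma 4.4, and a constant $K$, all independent of $k_0$, with the following property. For large $k_0$, with probability at least $1-1/k_0$, all iterates lie in $B$ and*
$$|Z_l-\varphi_{s(k,l)}(Z_k)|\le K\delta_k\qquad\text{if }k_0\le k\le l\text{ and }s(k,l)\le T+1, \tag{6}$$
$$U_l\le U_k-\frac{c_1}2\sum_{j=k}^{l-1}\eta_j|F_j|^2+Kk^{-1/3}\qquad\text{if }k_1\le k\le l. \tag{7}$$

Since $J$ can have many critical values, gradient domination cannot be applied relative to $J^*$. We apply it at the limiting value of $U_k$, and we track the remaining dissipation $D_k=\sum_{j\ge k}\eta_j|F_j|^2$. This quantity obeys the recursion of [11]. We need the following monotone version of their tracking lemma.

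**Lemma 4.6 (ODE tracking for the recursion).** *Let $D_k\ge0$ be nonincreasing and let $\eta_k=k^{-2/3}$. If*
$$D_{k+1}\le D_k-c\,\eta_kD_k^2+\eta_k^2$$
*for some $c>0$ and all large $k$, then $D_k=O(k^{-1/3})$.*

## 5 Discussion

The BCM threshold does not have to be infinitely fast. For inputs in the unit ball, any factor above $3/2$ gives convergence from every initial state, and it gives selectivity in the classical environment. Rare stimuli and ill-conditioned correlations may slow learning, but they do not call for a faster threshold.

The results concern one linear neuron with the mean-square threshold. They do not cover nonlinear responses, laterally coupled neurons, or the mean-response threshold of [3]. Convergence to a *global* maximum of $J$ cannot be expected, because every selective state in Theorem 3.3 is locally attracting.

**Is the best constant equal to one?** We have not determined the best constant in Assumption 3.1. It lies in $[2/3,1]$. For local stability, the answer is exactly $1$: by Lemma A.2, every nondegenerate local maximum of $J$ is exponentially stable when $\kappa<1$, and the example of Proposition 3.5 is unstable when $\kappa>1$.

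The gap has a simple source. Our bound makes the friction positive when $\rho>\kappa$, while (4) guarantees only $\liminf\rho\ge1-\kappa/2$. Closing the gap would require showing that any energy gained while the threshold lags is lost later.

## A Supporting Results

The lemmas in this appendix hold for every $\tau>0$.

### A.1 Friction

**Lemma A.1.** *If $w\ne0$ and $\theta>0$, then $\Gamma\succeq(1-\kappa/\rho)I$. If $w=0$ and $\theta\ge0$, then $\Gamma\succeq I$.*

*Proof.* Fix $u$ and consider the symmetric bilinear form
$$(v,v')\mapsto E[(u\cdot x)(v\cdot x)(v'\cdot x)].$$
On the diagonal, its absolute value is $|u\cdot m(v)|\le\sigma|u|\,q(v)$. By the spectral theorem in the inner product defined by $C$, its absolute value at $(v,v')$ is at most $\sigma|u|\sqrt{q(v)q(v')}$. Taking $(v,v')=(u,w)$ gives
$$u^\top Hu\ge\theta q(u)-2\sigma|u|\sqrt{q(u)q(w)}\ge-\sigma^2|u|^2\,\frac{q(w)}\theta .$$
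The last step minimizes over $\sqrt{q(u)}$. This proves the first claim. If $w=0$, then $H=\theta C\succeq0$. ∎

### A.2 Linearization

**Lemma A.2.** *Let $(w,q(w))$ be an equilibrium. If $\nabla^2J(w)$ has a positive eigenvalue, then the Jacobian of $F$ has a positive real eigenvalue. If $\nabla^2J(w)\prec0$ and $\kappa<1$, then the equilibrium is exponentially stable.*

*Proof.* At an equilibrium, $-\nabla^2J=H+2(Cw)(Cw)^\top$. An eigenvector $(v,\beta)$ of the Jacobian with eigenvalue $\lambda$ satisfies
$$\lambda v=-Hv-\beta Cw,\qquad(1+\tau\lambda)\beta=2(Cw)^\top v.$$
If $\operatorname{Re}\lambda\ge0$, we can eliminate $\beta$. Such a $\lambda$ is therefore an eigenvalue exactly when
$$P(\lambda)=\tau\lambda^2I+\lambda\Gamma-\nabla^2J$$
is singular.

In the first case, the least eigenvalue of the symmetric matrix $P(\lambda)$ is negative at $\lambda=0$ and positive for large real $\lambda$. It vanishes at some $\lambda>0$.

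In the second case, $\Gamma\succeq(1-\kappa)I\succ0$ by Lemma A.1. If $P(\lambda)v=0$ with $v\ne0$, then $\bar v^\top P(\lambda)v=0$ is a quadratic equation in $\lambda$ with positive coefficients. Its roots have negative real part, so no eigenvalue has $\operatorname{Re}\lambda\ge0$. ∎

### A.3 A responsive neuron does not fall silent

**Lemma A.3.** *Suppose that $x\cdot x'\ge0$ on the support of the input, and that $w(0)\cdot x>0$ with positive probability. Then the solution of (1) does not converge to $(0,0)$.*

*Proof.* Suppose that it does. We first show that $\int_0^\infty\theta\,dt<\infty$.

Let $e=E[x]$. For a nonzero $x$ in the support, $x'\cdot x$ is nonnegative on the support and positive for $x'$ near $x$. Hence $e\cdot x>0$. The quadratic form $e\cdot m(w)=E[(e\cdot x)y^2]$ is therefore positive definite, so $e\cdot m(w)\ge c\,q(w)$ for some $c>0$. It follows that
$$\frac d{dt}(e\cdot w-c\tau\theta)=e\cdot m-cq+\theta(c-e\cdot Cw)\ge\frac c2\,\theta$$
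for large $t$. The function on the left is bounded, so $\theta$ is integrable.

Next, let $\mathcal K$ be the closed convex cone generated by the support, and set
$$h(w)=\tfrac12\operatorname{dist}(w,-\mathcal K)^2.$$
Write $w=v+u$, where $v$ is the projection of $w$ onto $-\mathcal K$. Then $\nabla h=u$ and $h=\frac12|u|^2$. For $x$ in the support, the projection property gives $u\cdot x\ge0$, and the hypothesis on the inputs gives $v\cdot x\le0$. Thus $y\le u\cdot x$, and
$$\dot h=E[(u\cdot x)y^2]-\theta E[(u\cdot x)y]\ge-\theta q(u)\ge-2\|C\|\,\theta h .$$

Every point of $-\mathcal K$ has nonpositive responses, so $h(w(0))>0$. Since $\theta$ is integrable, $h(w(t))$ stays bounded away from zero. This contradicts $w(t)\to0$. ∎

### A.4 Proof of Proposition 3.5

The system is
$$\dot w=w(w-\theta),\qquad \tau\dot\theta=w^2-\theta,$$
with equilibria $(0,0)$ and $(1,1)$. At $(1,1)$, the Jacobian has trace $1-1/\tau$ and determinant $1/\tau$. For $\tau>1$ this equilibrium is a source, so no other solution converges to it. Lemma A.3 excludes convergence to $(0,0)$ when $w(0)>0$.

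Now let $\tau\ge4$ and $w(0)>2\theta(0)$. While $w>2\theta$, we have $\dot w\ge w^2/2$. At a first time with $w=2\theta$, we would have $\theta>0$ and
$$\frac d{dt}(w-2\theta)=\Big(\frac12-\frac2\tau\Big)w^2+\frac{2\theta}\tau>0,$$
which is impossible. Hence $\dot w\ge w^2/2$ throughout, and $w$ blows up. ∎

## B Deriving Recursions

### B.1 Actor recursion

*Proof of Lemma 4.1.* Since $\nabla J=g-zCw$,
$$\dot a=-\nabla J\cdot g=-|g|^2+z\,Cw\cdot g.$$
Differentiating $g=m(w)-\theta Cw$ gives
$$\dot g=-Hg-\frac z\tau\,Cw .$$
Taking the inner product with $\tau g$ gives the second identity. ∎

### B.2 Critic recursion

*Proof of Lemma 4.2.* We have $\dot q=2Cw\cdot g$ and $\dot z=\dot q-z/\tau$, which give (3). Completing the square,
$$\theta\dot q=2(\theta Cw)\cdot m-2|\theta Cw|^2\le\tfrac12|m|^2\le\tfrac12\sigma^2q^2 .$$
Therefore
$$\tau\dot\rho=1-\rho-\frac{\tau\theta\dot q}{q^2}\ge1-\rho-\frac\kappa2 .\qquad∎$$

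*Proof of Lemma 4.3.* If $w(0)=0$, then $w\equiv0$ and $\theta$ decays exponentially, so the claim holds. Otherwise, $w$ never vanishes, by uniqueness of solutions. From (4) and $\rho(0)\ge0$,
$$\rho(t)\ge\Big(1-\frac\kappa2\Big)\big(1-e^{-t/\tau}\big) \tag{8}$$
on the maximal interval of existence.

After any fixed positive time, (8) gives $\rho\ge\rho_0$ for some $\rho_0>0$. Then $\tau\dot\theta\le q\le\theta/\rho_0$. Hence $\theta$ and $q$ grow at most exponentially, and the solution is global. The right side of (8) is at least $2/3$ for $t\ge t_1$. ∎

### B.3 Lyapunov term

*Proof of Lemma 4.4.* (i) Adding the identities in (2) gives $\dot V=-g^\top\Gamma g$. On $\Omega$, Lemma A.1 gives $\Gamma\succeq(1-\frac32\kappa)I$.

(ii) By Lemma 4.3, $a(t)\le V(t)\le V(t_1)$ for $t\ge t_1$. Since $a\to\infty$ as $|w|\to\infty$, the weights are bounded. The threshold satisfies $\theta(t)\le\max\{\theta(0),\sup_s q(w(s))\}$.

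(iii) The gradient of $a$ is $(-g+zCw,\,0)$. The gradients of $|g|^2$ and $z^2$ are $O(|g|)$ and $O(|z|)$ on $B$. This gives the first inequality in (5). Where $\Gamma\succeq c_0I$, equation (3) and Young's inequality give
$$\nabla U\cdot F\le-\big(c_0-4\varepsilon\tau|Cw|^2\big)|g|^2-\frac\varepsilon\tau z^2 .$$
Take $\varepsilon$ small enough that $4\varepsilon\tau|Cw|^2\le c_0/2$ on $B$. ∎

### B.4 Sampled recursion

*Proof of Lemma 4.5.* Below, $K$ denotes constants independent of $k_0,k,l$.

**Localization.** Let $|x|\le b$, and let $Z(t)=(w(t),\theta(t))$ be the solution of (1) from the given initial state. It is bounded, so $A=\sup_tV(Z(t))$ is finite. Choose $R>1+\sup_t|w(t)|$ such that $a(w)>A+2$ whenever $|w|>R$. Set
$$B=\{|w|\le R,\ 0\le\theta\le\theta(0)+b^2R^2\}.$$
Choose $\varepsilon$ as in Lemma 4.4, small enough that also $\varepsilon z^2\le1$ on $B$.

Let $\nu$ be the first index with $|w_\nu|>R$. If $\eta_{k_0}\le\tau$, each threshold update is a convex combination of $\theta_k$ and $y_k^2$. Thus $Z_k\in B$ for $k<\nu$. For these $k$, write
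$$Z_{k+1}=Z_k+\eta_k(F_k+\xi_k),$$
and set $\xi_k=0$ for $k\ge\nu$. The $\xi_k$ are uniformly bounded martingale differences.

**Two noise bounds.** Fix $k\ge k_0$. If $s(k,l)\le T+1$, then $\sum_{j=k}^{l-1}\eta_j^2\le(T+1)\eta_k$. The maximal Azuma–Hoeffding inequality, applied to each coordinate, shows that with probability at least $1-k^{-3}$,
$$\max_{l:\,s(k,l)\le T+1}\Big|\sum_{j=k}^{l-1}\eta_j\xi_j\Big|\le K\delta_k . \tag{9}$$

Next, let $\Delta_j=\eta_j\nabla U(Z_j)\cdot\xi_j$. By (5), $|\Delta_j|\le K_1\eta_j|F_j|$ for a constant $K_1$. Take $\lambda=c_1/(K_1^2\eta_k)$. By Hoeffding's lemma and $\eta_j\le\eta_k$, the process
$$\exp\Big(\lambda\sum_{j=k}^{l-1}\Big(\Delta_j-\frac{c_1}2\eta_j|F_j|^2\Big)\Big),\qquad l\ge k,$$
is a nonnegative supermartingale starting at one. By the maximal inequality, with probability at least $1-k^{-3}$,
$$\sum_{j=k}^{l-1}\Delta_j\le\frac{c_1}2\sum_{j=k}^{l-1}\eta_j|F_j|^2+K\eta_k\log k\qquad\text{for all }l\ge k. \tag{10}$$

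For $k_0\ge3$, a union bound shows that (9) and (10) hold for all $k\ge k_0$ with probability at least $1-1/k_0$. We work on this event.

**Comparison with the flow.** The set $\{\varphi_s(Z):Z\in B,\ 0\le s\le T+1\}$ is compact, and $F$ is bounded and Lipschitz on a ball containing it. Let $k<\nu$ and put $e_l=|Z_l-\varphi_{s(k,l)}(Z_k)|$. For $l\le\nu$ with $s(k,l)\le T+1$, inequality (9) gives
$$e_l\le K\sum_{j=k}^{l-1}\eta_je_j+K\eta_k+K\delta_k .$$
The discrete Grönwall inequality yields (6) up to time $\nu$. For large $k_0$, applying it from $k=k_0$ shows that $\nu>k_1$ and $U_{k_1}\le A+\frac32$.

Now let $k_1\le l<\nu$. Choose $k\ge k_0$ with $s(k,l)\in[T,T+1]$. By Lemma 4.3, $\varphi_{s(k,l)}(Z_k)\in\Omega$, where $\Gamma\succeq2c_0I$. The matrix $\Gamma$ is an affine function of the state. For large $k_0$, (6) therefore gives $\Gamma(Z_l)\succeq c_0I$.

**Descent.** By Taylor's formula and (5), for $k_1\le j<\nu$,
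$$U_{j+1}\le U_j-c_1\eta_j|F_j|^2+\Delta_j+K\eta_j^2 .$$
Sum over $j$ and use (10). Since $\eta_k\log k+\sum_{j\ge k}\eta_j^2\le Kk^{-1/3}$, this gives (7) up to time $\nu$.

If $\nu$ were finite, then for large $k_0$,
$$a(w_\nu)\le U_\nu\le A+\tfrac32+Kk_1^{-1/3}\le A+2,$$
contrary to the choice of $R$. Hence $\nu=\infty$. ∎

## C Solving Recursions

### C.1 Proof of Theorem 3.2

(a) The solution is global and bounded by Lemmas 4.3 and 4.4. Let $B$ be a closed ball containing it, and take $U$ from Lemma 4.4. For $t\ge t_1$, we have $\dot U\le-c_1|F|^2$.

Let $Z^*$ be a limit point of the solution, so that $U(Z(t))$ decreases to $U^*=U(Z^*)$. If this value is reached at a finite time after $t_1$, then $F=0$ from that time on and we are done. Otherwise, apply Lemma 2.1 to the polynomial $U$ on a ball of radius $r$ around $Z^*$. While the solution is in this ball, (5) gives
$$-\frac d{dt}(U-U^*)^{1-\alpha}\ge\frac{(1-\alpha)c_1|F|^2}{K|\nabla U|}\ge c\,|\dot Z|$$
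for some $c>0$.

Choose a time after $t_1$ at which $|Z-Z^*|<r/2$ and $(U-U^*)^{1-\alpha}<cr/2$. From that time on, the solution travels a distance less than $r/2$ inside the ball. It therefore never leaves the ball and has finite length. Hence it converges to $Z^*$, which must be an equilibrium.

(b) We use the standard argument for avoiding saddles [7]. Let $\mathcal S$ be the set of equilibria at which $\nabla^2J$ has a positive eigenvalue. Since $\nabla^2J(0)=0$, these lie in $\{\theta>0\}$. By Lemma A.2, Lemma 2.2 applies to $\varphi_1$ at each point of $\mathcal S$. Countably many of the resulting neighborhoods $O_i$ cover $\mathcal S$. Let $M_i$ be the corresponding submanifolds.

A solution converging to a point of $\mathcal S$ eventually stays in some $O_i$. Its initial state then lies in $\varphi_j^{-1}(M_i)$ for some integer $j$. Each of these countably many sets is null, because $\varphi_j$ is a diffeomorphism onto its image.

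(c) If $w_\infty=0$, then the limit is $(0,0)$, which Lemma A.3 excludes. ∎

### C.2 Proof of Theorem 3.3

Assumption 3.1 holds because $\sigma\le\max_i|d_i|$. We recall the classification of critical points from [6, 10]. The responses $y_i=w\cdot d_i$ are linear coordinates on the span of the stimuli, and
$$\frac{\partial J}{\partial y_i}=p_iy_i(y_i-q),\qquad \frac{\partial^2J}{\partial y_i\partial y_j}=\mathbf 1_{i=j}\,p_i(2y_i-q)-2p_iy_i\,p_jy_j .$$
At a nonzero critical point, $y_i=q$ on a nonempty set $I$ and $y_i=0$ elsewhere. Moreover, $q=1/\sum_{i\in I}p_i$.

If $|I|\ge2$, choose $v\ne0$ supported on $I$ with $\sum_ip_iv_i=0$. The Hessian form at $v$ equals $q\sum_ip_iv_i^2>0$.

If $I=\{i\}$, the Hessian is diagonal, with entry $-1$ at $i$ and entries $-p_j/p_i$ for $j\ne i$. It is negative definite.

By Theorem 3.2, for almost every initial state under consideration, the limit is a nonzero critical point with negative semidefinite Hessian. Thus $|I|=1$. Lemma A.2 gives the exponential rate. ∎

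### C.3 Proof of Lemma 4.6

We compare $D_k$ with $u_k=\Lambda k^{-1/3}$, a solution of $\dot u=-u^4/(3\Lambda^3)$. Suppose that the recursion holds for $k\ge k'$. Choose $\Lambda$ so large that
$$D_{k'}\le u_{k'}\qquad\text{and}\qquad \frac{c\Lambda^2}4-1\ge\frac\Lambda3 .$$

Assume that $D_k\le u_k$. If $D_k\le u_{k+1}$, then $D_{k+1}\le u_{k+1}$ by monotonicity. Otherwise $D_k\ge u_k/2$, and
$$D_{k+1}\le u_k-\Big(\frac{c\Lambda^2}4-1\Big)k^{-4/3}\le u_k-\frac\Lambda3k^{-4/3}\le u_{k+1}.$$
The last step uses the convexity of $k\mapsto k^{-1/3}$. Induction completes the proof. ∎

### C.4 Proof of Theorem 3.4

**Choice of $T$.** If the hypothesis of (b) fails, take $T=t_1$. If it holds, $Z^*=(w^*,\theta^*)$ is exponentially stable by Lemma A.2. Writing $Z(s)$ for the solution of (1), we can then choose $r>0$ and $T\ge t_1$ such that, for all $s\ge T$,
$$|Z(s)-Z^*|\le\frac r2,\qquad|\varphi_s(Z')-Z^*|\le\frac12|Z'-Z^*|\quad\text{whenever }|Z'-Z^*|\le r. \tag{11}$$
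We work on the event of Lemma 4.5. Constants in the proof of (a) may depend on the sample path.

**Part (a).** The sequence $U_k$ is bounded, and (7) gives $\limsup U_k\le\liminf U_k$. Let $U_\infty$ be its limit. Sending $l\to\infty$ in (7) gives
$$0\le\frac{c_1}2D_k\le U_k-U_\infty+Kk^{-1/3},\qquad D_k=\sum_{j\ge k}\eta_j|F_j|^2 . \tag{12}$$

Cover the compact set $B\cap\{U=U_\infty\}$ by finitely many open neighborhoods from Lemma 2.1, chosen so that $|U-U_\infty|\le1$ on each. The iterates eventually stay in their union. With (5), this gives gradient domination:
$$|U_k-U_\infty|\le K|F_k|\qquad\text{for all large }k. \tag{13}$$

By (12) and (13), $D_k^2\le K(|F_k|^2+\eta_k)$. Hence
$$D_{k+1}=D_k-\eta_k|F_k|^2\le D_k-K^{-1}\eta_kD_k^2+\eta_k^2 ,$$
and Lemma 4.6 gives $D_k=O(k^{-1/3})$.

We now pass to the last iterate. Along the flow, $F$ solves a linear differential equation with bounded coefficients. Thus $|F(Z)|\le K|F(\varphi_s(Z))|$ for $Z\in B$ and $0\le s\le T+1$. With (6), this gives
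$$|F_k|\le K(|F_l|+\delta_k)\qquad\text{whenever }l\ge k\text{ and }s(k,l)\le T+1 .$$
Square this inequality and average over these $l$ with weights $\eta_l$, whose total is at least one. We obtain
$$|F_k|^2\le K(D_k+\delta_k^2)=O(k^{-1/3}). \tag{14}$$

Next, $\sum_{k/2\le j\le k}\eta_j$ has order $k^{1/3}$, while $D_{\lceil k/2\rceil}=O(k^{-1/3})$. Some $j\in[k/2,k]$ therefore has $|F_j|=O(k^{-1/3})$. By (7) and (13),
$$U_k-U_\infty\le U_j-U_\infty+Kj^{-1/3}=O(k^{-1/3}).$$
The matching lower bound follows from (12).

Set $J_\infty=J^*-U_\infty$. On $B$, we have
$$J=J^*-U+O(|F|^2),\qquad |\nabla J|^2+z^2=O(|F|^2).$$
Together with (14), this proves the stated rate. Every limit point of the iterates is an equilibrium by (14), so $J_\infty$ is a critical value.

**Part (b).** Define $k_{i+1}=\min\{l:s(k_i,l)\ge T\}$ and $e_i=|Z_{k_i}-Z^*|$. Take $k_0$ so large that the error in (6) is always at most $r/2$. By (6) and (11), $e_1\le r$. Inductively, for $i\ge1$,
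$$e_{i+1}\le\tfrac12e_i+K\delta_{k_i}\le r .$$
Since $k_{i+1}-k_i=O(k_i^{2/3})$, we have $\delta_{k_{i+1}}/\delta_{k_i}\to1$. The recursion then gives $e_i=O(\delta_{k_i})$.

For $k_i\le k<k_{i+1}$, inequality (6) and the Lipschitz continuity of the flow give
$$|Z_k-Z^*|\le K(e_i+\delta_{k_i})=O(\delta_k).$$
Finally, $\delta_k^2=k^{-2/3}\log k$. ∎
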